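# Low Activity in Symmetric Random Networks: Long-Lived States and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory predicts that a random network of excitatory threshold neurons cannot sustain a low activity above its thermal background. We show that a network with fixed symmetric wiring can, and we find how low the activity can be. Take an integer threshold $\theta\ge2$, a large fixed mean degree $c$, and $N\to\infty$ neurons. Every activity between constant multiples of $c^{-\theta(\theta+2)/(\theta^2-1)}$ and $c^{-\theta/(\theta-1)}$ is held for a time exponential in $N$ by exponentially many nearly disjoint groups of neurons, provided that the thermal activity is smaller by a constant factor and the stimulus fits the wiring. Both ends are optimal up to constant factors. At sufficiently low positive temperature, any fixed nonzero activity further outside this band, unless it is close to one, is lost in a mean time bounded independently of $N$. For $\theta=2$ the band runs from $c^{-8/3}$ to $c^{-2}$.

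---

Whether random wiring alone can support weak, persistent activity is an old question in cortical modeling. Using mean field theory and simulations, Barabási [1] found that the activity of a random threshold network jumps as the connectivity grows. He concluded that the activities skipped by the jump are unavailable to such networks.

Rigorous versions of this gap are known for the related threshold contact process. Chatterjee and Durrett [2] and Nam [3] proved that activity below some small constant dies out on random graphs, while activity on a large, well connected subgraph survives exponentially long. They do not determine the width of the gap. Configurations stable against single flips have been counted in random graph ferromagnets [4], and configurations with large local fields [5] give exponential lifetimes in the Sherrington–Kirkpatrick model [6]. To our knowledge, it was not known whether a noisy random excitatory network has long-lived states of low activity, or how low they can be.

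Here we answer both questions for the symmetric model of [1]. A construction shows that a whole band of low activities is available, and matching bounds locate both ends of the band up to constant factors. The lower end is not visible in mean field theory. It is set by the sparsest wiring that can resist noise.

We join each pair of $N$ neurons independently with probability $\rho=c/N$, obtaining a graph $G$ that is then kept fixed. Updating is synchronous. A neuron with $m$ active neighbors fires at the next step with probability
$$\tfrac12\left[1+\tanh\frac{m-\theta}{T}\right]=\frac1{1+e^{-\beta(m-\theta)}},\qquad \beta=2/T,$$
where $\theta\ge2$ is an integer and $T>0$. The active set is $S(t)$, the *stimulus* is $S(0)$, and the *activity* is $x(t)=|S(t)|/N$. An isolated neuron has the thermal activity $x_0(T)=1/(1+e^{\beta\theta})$.

All parameters are fixed as $N\to\infty$, and "whp" means with probability tending to one. The letter $C$ denotes positive constants that depend only on $\theta$.

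*Main results—* Define
$$r_*=\frac{\theta(\theta+2)}{2\theta+1},\qquad x_-=c^{-r_*/(r_*-1)}=c^{-\theta(\theta+2)/(\theta^2-1)},\qquad x_+=c^{-\theta/(\theta-1)} .$$
Note that $8/5\le r_*<\theta$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there are $a,A>0$, depending only on $\theta$ and $\varepsilon$, with the following property. Suppose that $c\ge1$,*
$$Ax_-\le x\le ax_+\qquad\text{and}\qquad x_0(T)\le ax .$$
*Then for some $\kappa>0$, whp $G$ contains at least $e^{\kappa N}$ sets of $xN+O(1)$ neurons, any two sharing at most $\varepsilon xN$ neurons, such that for each of these sets $S$ the dynamics started from $S$ satisfies*
$$|S(t)\,\triangle\,S|\le\varepsilon xN\quad\text{for all }t\le e^{\kappa N}$$
*with probability at least $1-e^{-\kappa N}$.*

The condition on $T$ is optimal up to the constant, since every neuron fires with probability at least $x_0(T)$.

For an interval $I$, let the *lifetime* $\tau(I)$ be the mean of the first time at which $x(t)\notin I$, maximized over all stimuli.

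**Theorem 2.** *There are $a',A'>0$, depending only on $\theta$, such that:*

*(a) For $c\ge1$ and $\delta>0$ there is $T_0>0$ such that, for each $0<T\le T_0$, whp $\tau([\delta,a'x_-])\le t_0$.*

*(b) For $\varepsilon\in(0,1)$, $c\ge c_0(\theta,\varepsilon)$ and $0<T\le1$, whp $\tau([A'x_+,1-\varepsilon])\le t_0$.*

*In both cases $t_0$ may depend on all the parameters, but not on $N$.*

The number $r_*$ has a simple origin. A neuron with $\theta$ active neighbors fires only half of the time. If every member of a group has $\theta+1$ neighbors in the group, silencing any subtree costs one unit of energy, whatever its size, and there are exponentially many subtrees. Some members therefore need $\theta+2$ neighbors. We show that the cheapest stable mixture has $r_*$ connections per neuron, and $x_-$ is the size at which such groups appear in $G$.

*Preliminaries—* We write $E(W)$ for the number of edges inside $W$, and $E(W,W')$ for the number between two disjoint sets.

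(i) Let $\hat G$ be the double cover of $G$. It has two layers of $N$ *sites*, and $(u,0)$ is joined to $(v,1)$ whenever $uv$ is an edge of $G$. The state $\sigma^t$ carries $S(t)$ on layer $t \bmod 2$ and $S(t-1)$ on the other layer, with $S(-1)=S(0)$. One step consists of $N$ single-site heat-bath updates for the weight [7]
$$w(\sigma)=e^{\beta[E(\sigma)-\theta|\sigma|]}.$$
Each update preserves $w$. Hence, for a set $\mathcal B$ of states not containing $\sigma^0$,
$$\mathbb P(\text{some update in the first $t$ steps enters }\mathcal B)\le tN\,w(\mathcal B)/w(\sigma^0).\tag{1}$$
This also holds when some sites are clamped. Under the standard monotone coupling, adding edges or clamping sites active can only enlarge the active set.

(ii) If a set $W$ of sites has layers $W_0,W_1$, then
$$|W|=|W_0\cap W_1|+|W_0\cup W_1|,\qquad E(W)\le E(W_0\cap W_1)+E(W_0\cup W_1).\tag{2}$$
Thus a bound $E(W)\le r|W|$ on all sets up to a given size passes from a graph to its cover.

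(iii) Small sets are sparse, by the usual first moment bound.

**Lemma 1.** *Suppose that a random graph on $n$ vertices contains any $k$ given edges with probability at most $(c/n)^k$, where $c\ge1$. Let $r>1$ and $e(ec)^ry^{r-1}\le1/2$. Then whp $E(W)<r|W|$ whenever $0<|W|\le yn$.*

*Proof.* We have $ecy\le1$. The probability that some $j$ vertices span at least $rj$ edges is at most
$$(en/j)^j(ecj/n)^{\lceil rj\rceil}\le[e(ec)^r(j/n)^{r-1}]^j.$$
This is at most $2^{-j}$, and it tends to zero for each $j$. ∎

*Long-lived states—* We prove Theorem 1 in four steps. Put $s=\lfloor\gamma\log c\rfloor$. We choose first $\gamma$ small, then $A\ge1$ large, and then $a\le1/2$ small. Since $Ax_-\le ax_+$, a small $a$ makes $c$ as large as we need. The hypotheses give
$$c^{-2}\le cx\le c^{-1/(\theta-1)},\qquad \beta\ge(\log c)/\theta .$$

(i) *The template.* Take $(\theta+2)q$ paths of $s$ vertices each, and $q[s(\theta-1)+2]$ further vertices, called *hubs*. Give each hub $\theta+2$ stubs, and give each path vertex enough stubs to bring its degree to $\theta+1$. Match path stubs to hub stubs uniformly at random, and merge repeated edges. Choose $q$ maximal so that the number $n$ of vertices is at most $xN$. Let $F$ be the image of this graph under a uniformly random injection into the neurons.

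Every subgraph $J$ of $F$, with $v(J)$ vertices, satisfies
$$E(J)\le(r_*+1/s)\,v(J).\tag{3}$$
To see this, we may take $J$ induced. Charge a fraction $\theta/(2\theta+1)$ of each matching edge to its hub, which receives at most $r_*$. Charge everything else to the maximal subpaths in $J$. A subpath with $k$ vertices, containing $i$ ends of its path, receives at most $kr_*-1+i(\theta+1)/(2\theta+1)$. This exceeds $kr_*$ only for a whole path, and then by less than one.

For any fixed graph $J$ on a subset of the neurons, isolated vertices allowed,
$$\mathbb P(J\subset F)\le(Cn/N)^{v(J)}(C/n)^{E(J)}.\tag{4}$$
Indeed, there are $2^{E(J)}$ ways to specify which edges of $J$ are path edges. If $E_1$ of them are, they must form a forest, so $J$ has at most $n^{v(J)-E_1}2^{E_1}$ compatible positions in the template. Each position has probability at most $(e/N)^{v(J)}$. The matching has at least $n/2$ pairs, so it supplies the other $E_2$ edges with probability at most $(C/n)^{E_2}$.

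The same argument with $N=n$ shows that Lemma 1 applies to the template, with a constant $C$ in place of $c$. Put $\zeta=1/[2(\theta+3)s]$. For suitable $\delta_1=e^{-Cs}$ and $\delta_2=1/C$, whp
$$E(W)\le(1+\zeta)|W|\ \text{ if }|W|\le\delta_1n,\qquad E(W)\le\tfrac32|W|\ \text{ if }|W|\le\delta_2n.\tag{5}$$
The expected number of merged edges is bounded, so whp it is below $\sqrt n$. We condition on these events and call the resulting law of $F$ $\pi$. It still satisfies (4), with a larger $C$.

(ii) *Finding the template in $G$.* We use the planting argument of [8]. Put $\eta=\delta_1/[32(\theta+3)^2s]\ge c^{-C\gamma}$. Say that $F$ and $F'$ *overlap* if they share at least $\eta n$ vertices. For each $F$,
$$\sum_{F'\text{ overlapping }F}\pi(F')\rho^{-E(F\cap F')}\le\sum_{J\subset F,\ v(J)\ge\eta n}\pi(J\subset F')\,\rho^{-E(J)} .\tag{6}$$
There are at most $(Cn/j)^j$ subgraphs $J$ with $j$ vertices. By (4), they contribute at most
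$$\big[C(n/j)\,x\,(cx)^{-r_j}\big]^j,$$
where $r_j$ is their largest number of edges per vertex. Also $x(cx)^{-r_*}=(x_-/x)^{r_*-1}\le A^{1-r_*}$.

For $j\ge\delta_2n$, (3) bounds the bracket by $CA^{1-r_*}e^{4/\gamma}$. For $\eta n\le j<\delta_2n$, (5) and $r_*-3/2\ge1/10$ bound it by $Cc^{C\gamma-1/(10(\theta-1))}$. With our choice of constants both bounds are below $1/2$. Thus (6) is at most $\Sigma=2^{1-\eta n}$.

Draw $F\sim\pi$ independently of $G$, and let $Y=G\cup F$. The law of $Y$ has density
$$\Lambda(Y)=\sum_{F'}\pi(F')\rho^{-E(F')}\mathbf 1\{F'\subset Y\}$$
with respect to the law of $G$. The terms of this sum, divided by $\Lambda(Y)$, give the conditional law of $F$ given $Y$. Draw $F_1,\dots,F_m$ independently from this conditional law, with $m=\lfloor2^{\eta n/5}\rfloor$.

We have $\mathbb P(\Lambda(Y)\le z)\le z$. By (6), the terms of $\Lambda(Y)$ that overlap $F$ have total mean at most $\Sigma$. Hence $F_1$ overlaps $F$ with probability at most $z+\Sigma/z$, which is $2\sqrt\Sigma$ for $z=\sqrt\Sigma$. By exchangeability and a union bound, whp no two of $F,F_1,\dots,F_m$ overlap.

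An edge of $F_i$ that is missing from $G$ belongs to $F$. So each $F_i$ lies in $G$ except for at most $(\theta+2)\eta n/2$ edges. Our stimuli are the vertex sets $S$ of the $F_i$.

(iii) *The activity does not fade.* By monotonicity it suffices to run the dynamics on $F_i\cap G$. Let $B$ be the set of inactive sites in its cover, and let $h(B)$ be the number of hubs in $B$. Allowing for merged and missing edges, the weight of this state relative to the fully active one is $e^{-\beta\,\mathrm{cost}(B)}$, where
$$\mathrm{cost}(B)\ge|B|+h(B)-E(B)-4(\theta+2)\eta n .$$
Here edges and components of $B$ are taken in the cover of $F_i$.

Let $D(B)$ be the number of hubs in $B$ plus the number of maximal subpaths in $B$. An update changes $D$ by at most one. Suppose that $D(B)=k=\lfloor\delta_1n/s\rfloor$, so that $|B|\le\delta_1n$.

A component of $B$ without hubs contributes one to both $D$ and $|B|+h-E$. A component with $h\ge1$ hubs contributes at most $(\theta+3)h$ to $D$, and has at most $(\theta+3)sh$ sites. By (2) and (5), it contributes at least $h/2$ to $|B|+h-E$. Therefore
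$$\mathrm{cost}(B)\ge\frac{k}{2(\theta+3)}-4(\theta+2)\eta n\ge\frac{k}{4(\theta+3)} .$$

There are at most $\binom{2ns}{k}\le e^{Csk}$ such sets $B$. Since $\beta\ge(\log c)/\theta$ and $\gamma$ is small, their total relative weight is at most $e^{-k}$. By (1), except with exponentially small probability, at most $\delta_1n\le\varepsilon xN/3$ neurons of $S$ are inactive at any time in an exponentially long interval.

(iv) *The activity does not spread.* First let $S$ be the vertex set of $F$, which is independent of $G$. Work in $Y$, with both copies of $S$ clamped active. Put $\omega=\varepsilon/(8e^4)$ and define $\beta_0$ by $e^{-\beta_0\theta}=\omega x$. For small $a$, the hypotheses give $\beta\ge\beta_0$ and $2cx\,e^{\beta_0}\le1$.

Let $k'=\lceil\varepsilon xN/2\rceil$. For a set $B$ of $j\le k'$ neurons outside $S$, the variable $X(B)=E(B)+E(B,S)$ is binomial with mean at most $2cxj$. Thus $\mathbb E\,e^{\beta_0X(B)}\le e^j$. By Markov's inequality, whp
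$$Z_j=\sum_{|B|=j}e^{\beta_0[X(B)-\theta j]}\le N^2\,\frac{(e\omega xN)^j}{j!}\qquad\text{for all }j\le k'.$$
By (2), at inverse temperature $\beta_0$ the states with exactly $k'$ unclamped active sites have total relative weight at most
$$2^{k'}\sum_jZ_jZ_{k'-j}\le N^4\frac{(4e\omega xN)^{k'}}{k'!}\le N^4e^{-2k'}\le e^{-k'}.$$
Each of these relative weights is below one, so the bound persists for $\beta\ge\beta_0$.

This bound is a property of the pair $(Y,S)$, and $(Y,F_i)$ has the same law as $(Y,F)$. So whp at least half of the $F_i$ satisfy it. For these, (1) and $G\subset Y$ keep the number of active neurons outside $S$ below $\varepsilon xN/2$ for an exponentially long time, except with exponentially small probability. Together with (iii), this proves Theorem 1. ∎

*Steady states on the tree—* Both parts of Theorem 2 are proved by contradiction. If every stimulus leaves $I$ by time $t$ with probability at least $1/2$, the Markov property gives $\tau(I)\le2t$.

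So if $\tau(I)$ is not whp bounded, there are graphs with $N\to\infty$, stimuli, and times $t_N\to\infty$ with $t_N\le N$, such that $x(t)\in I$ up to time $t_N$ with probability at least $1/2$. We may choose these graphs to have $O(N)$ edges and all the whp properties used below. We may also choose them to converge locally to the Poisson($c$) Galton–Watson tree, as their covers then do.

Local limits, rooted at a uniform site $o$, are unimodular: they obey the mass transport principle [9]. For a set $W$ of sites defined without reference to the root, we write
$$|W|=\mathbb P(o\in W),\qquad E(W)=\tfrac12\mathbb E[\deg_W(o);\,o\in W],$$
and we measure other counts per site in the same way. Mass transport justifies the usual double counting for these densities.

**Lemma 2.** *Give the covers any deterministic marks from a compact space. There are times $1\le t\le t_N$ such that, along a subsequence, the marked covers together with $\sigma^t$ converge locally. Given the limiting tree and its marks, the limiting state $\sigma$ has a Gibbs law for $w$.*

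*Proof.* This is Holley's free energy argument [10]. Let $\mu_t$ be the law of $\sigma^t$. Its relative entropy with respect to the normalized weight is nonincreasing, and is $O(N)$ at $t=0$. So for some $1\le t\le t_N$ it drops by $o(N)$ in the next step.

By the chain rule, this drop is the mean relative entropy of the layer about to be updated, given the other layer, with respect to its heat-bath law. That law is a product measure. Marton's inequality [11] then couples $\mu_t$ and $\mu_{t+1}$ so that they differ at $o(N)$ sites on average. Hence they have the same subsequential local limit.

The single-site Gibbs equations hold on one layer under $\mu_t$ and on the other under $\mu_{t+1}$. In the limit they hold everywhere. For positive weights they imply the Gibbs equations on all finite sets [12]. ∎

*Below the band—* Suppose that Theorem 2(a) fails for some $c$ and $\delta$. Then the sequences above exist for arbitrarily large $\beta$. We will find a set with both fewer than $r_*$ and at least $r_*$ edges per site.

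(i) *Confinement to a sparse set.* Define $y=x_-/C$ by $e(ec)^{r_*}y^{r_*-1}=1/4$. By Lemma 1 and (2), there is $r<r_*$ such that $E(W)\le r|W|$ for all sets of at most $yN$ sites of $\hat G$.

Put $\theta'=(\theta+r_*)/2$. Let $U$ maximize $E(W)-\theta'|W|$ among the sets $W\supset\sigma^0$ of at most $yN$ sites. Comparison with $\sigma^0$ gives $(\theta'-r_*)|U|\le\theta'|\sigma^0|$. So $|U|\le yN/2$ if $a'$ is small. By maximality,
$$E(B)+E(B,U)\le\theta'|B|$$
for every set $B$ of at most $yN/2$ sites outside $U$.

Clamp $U$ active and put $\delta'=3/[\beta(\theta-\theta')]$, which is below $y/2$ for large $\beta$. The states with $\lceil\delta'N\rceil$ further active sites have total relative weight at most $4^Ne^{-3N}$. By (1), whp at most $\delta'N$ sites outside $U$ are active at each time up to $N$.

By max-flow min-cut, each edge inside $U$ can be shared between its endpoints so that every site receives at most $r$. Apply Lemma 2 with $U$ and these shares as marks, in the spirit of [13]. In the limit,
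$$\mathbb P(\sigma_o=1)\ge\delta/2,\qquad\mathbb P(\sigma_o=1,\ o\notin U)\le\delta',\qquad E(W)\le r|W|\ \text{ for }W\subset U.\tag{7}$$

(ii) *Frozen and fluctuating sites.* Let $\nu$ be the law of $\sigma$ given the marked tree and the tail field. It does not depend on the root. It is almost surely an extremal Gibbs state, and hence a Markov chain on the tree [12]. For neighbors $u,v$ put
$$p_v=\nu(\sigma_v=1),\qquad q_{uv}=\nu(\sigma_u=1\mid\sigma_v=0),\qquad \varphi_{uv}=\log[1+(e^\beta-1)q_{uv}]\in[0,\beta].$$
Given $\sigma_v=0$, the neighbors of $v$ are independent. The Gibbs equation at $v$ therefore gives
$$\log\frac{p_v}{1-p_v}=\sum_{u}\varphi_{uv}-\beta\theta,\qquad \log\frac{q_{vw}}{1-q_{vw}}=\sum_{u\ne w}\varphi_{uv}-\beta\theta,\tag{8}$$
$$\nu(\sigma_u=1\mid\sigma_v=1)=q_{uv}e^{\beta-\varphi_{uv}}=\frac{1-e^{-\varphi_{uv}}}{1-e^{-\beta}}.\tag{9}$$
Sums run over the neighbors of $v$. In particular, neighbors are positively correlated.

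Add as marks the $p_v$, the laws of neighboring pairs, and $\xi_{uv}=\varphi_{uv}/\beta$. Take a subsequential local limit as $\beta\to\infty$, coupled so that it holds almost surely. In this limit let
$$K=\{v:p_v=1\},\qquad M=\{v:0<p_v<1\}.$$
By (7), $K\cup M$ has positive density and lies in $U$. Therefore
$$E(K\cup M)<r_*|K\cup M|.\tag{10}$$

Suppose that $v\in K$ and $u\notin K$. By (9), $\varphi_{uv}$ tends to the finite limit $-\log(1-p_u)$. The first sum in (8) exceeds $\beta\theta$ by a diverging amount, so *every site of $K$ has at least $\theta+1$ neighbors in $K$*.

Suppose that $v\in M$. Then $\sum_u\xi_{uv}=\theta$ by (8). If $u\in K$, then $q_{uv}\to1$ and $\xi_{uv}=1$. If $u\notin K\cup M$, then $\xi_{uv}=0$ by (9). If $u\in M$, then $\xi_{uv}+\xi_{vu}=1$. For the last claim, (8) and (9) give
$$\frac{\nu(\sigma_u=\sigma_v=1)}{\nu(\sigma_u=\sigma_v=0)}=\frac{p_up_v}{(1-p_u)(1-p_v)}\,e^{\beta-\varphi_{uv}-\varphi_{vu}},$$
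and positive correlation keeps the left side away from $0$ and $\infty$. Summing over sites,
$$E(M)+E(M,K)=\theta|M|.\tag{11}$$
The same identity holds for each finite component of $M$, and for the union of the infinite ones.

(iii) *The support that $M$ gives to $K$.* Call an edge between $M$ and $K$ a *pin*. It is *weak* if its endpoint in $M$ has $p\le2/3$, and *strong* otherwise. Give weak pins the value $\theta-1$ and strong pins the value $\theta$. We claim that their total value $\Omega$ satisfies
$$\Omega\le\theta(\theta-1)|M|.\tag{12}$$

The infinite components have at least one edge per site [9]. By (11) they have at most $\theta-1$ pins per site, as required.

A finite component $Q$ is a tree, so it has $(\theta-1)|Q|+1$ pins. It suffices to show that at least $\theta$ of them are weak.

Peeling off leaves shows that all $\xi_{uv}$ in $Q$ are integers. Orient $u\to v$ when $\xi_{uv}=1$, and orient the pins into $Q$. Every site of $Q$ then has $\theta$ incoming edges. For $B\subset Q$, the quantity $\theta|B|-E(B)-E(B,K)$ counts the edges entering $B$ from $Q\setminus B$. The spins next to $Q$ are deterministic in the limit. So the limiting active set in $Q$ is uniform among the *closed* sets, those that contain all parents in $Q$ of their members.

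Call an edge entering a sink of $Q$ *free* if it is a pin, or if the branch of $Q$ behind it contains no sink. If there is only one sink, its $\theta$ edges are free. Otherwise, two sinks at maximal distance have at least $\theta-1$ free edges each. In either case we obtain at least $\theta$ free edges with disjoint branches. We show that each yields a weak pin.

A sink can be removed from any closed set, so it has $p\le1/2$, and a pin at a sink is weak. Now consider a branch without sinks behind a sink $v_0$. All its edges point towards $v_0$, so each of its sites has exactly one child. It contains a pinned site, for example a source. Let $v_j\to\dots\to v_1\to v_0$ be the path from a nearest pinned site of the branch.

For $0\le i\le j+1$, let $n_i$ count the closed sets that meet this path in exactly $\{v_i,\dots,v_j\}$. Removing $v_i$ gives $n_{i+1}\ge n_i$. For $1\le i<j$, the site $v_i$ has no pin, so it has a parent off the path. After removing $v_i$ we may keep or remove that parent, so $n_{i+1}\ge2n_i$. Hence
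$$n_0+\dots+n_j\le2n_j\le2n_{j+1},$$
and $p_{v_j}\le2/3$. This proves (12).

(iv) *The support that $K$ needs.* Let $L$ consist of the sites of $K$ with exactly $\theta+1$ neighbors in $K$. Let $W\subset L$ consist of those with no strong pin. Put $b_v=\sum_{u\notin K}\varphi_{uv}$, and write $\Delta(W)=E(W)-|W|$. In the limit, $b_v$ is at most $\log3$ times the number of weak pins at $v$, for $v\in W$. We claim that
$$\Delta(W)\le\frac{\theta-1}{\log4}\,\mathbb E[b_o;\,o\in W].\tag{13}$$

We prove this at finite $\beta$ and then pass to the limit. The sets $K$ and $W$ are measurable functions of the limiting marked tree. Approximating them by continuous local rules gives sets $K_\beta$ and $W_\beta\subset K_\beta$ that converge to them jointly with the marks. Define $b_v$ using $K_\beta$. After discarding a vanishing density of sites, every $v\in W_\beta$ has exactly $\theta+1$ neighbors in $K_\beta$, has $p_v\ge1/2$, and has $b_v\le2\deg v$.

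Repeatedly delete the sites of $W_\beta$ with at most one remaining neighbor. This does not decrease $\Delta$, and it leaves a set $W'$ of minimum degree at least two.

Put $\ell_{uv}=\beta-\varphi_{uv}\in[0,\beta]$. By (9) and positive correlation, $e^{-\ell_{vw}}\le q_{vw}/p_v$. For neighbors $v,w\in W'$, the second equation in (8) now gives
$$\ell_{vw}\ge\log(1+e^{z_w})+\log p_v,\qquad z_w=\sum_{u\in W'\setminus\{w\}}\ell_{uv}-b_v .$$
Let $d\in[2,\theta+1]$ be the degree of $v$ in $W'$. Since $(1+e^z)^2\ge4e^z$, we have
$$(d-1)\log(1+e^z)\ge z+\mathbf 1\{d\ge3\}\log4.$$
Summing over the $d$ neighbors $w$, and using $1\le d/(d-1)\le2$,
$$\sum_{w\in W'}\ell_{vw}\ge\sum_{u\in W'}\ell_{uv}+\mathbf 1\{d\ge3\}\log4-2b_v+(\theta+1)\log p_v .$$

The two sums have equal means by mass transport. Also $\Delta(W')\le\frac{\theta-1}2\,\mathbb P(o\in W',\,d\ge3)$. Therefore
$$\Delta(W_\beta)\le\frac{\theta-1}{2\log4}\,\mathbb E[\,2b_o-(\theta+1)\log p_o;\ o\in W_\beta].$$
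The integrand is uniformly integrable and $p_o\to1$ on $W$, so (13) follows.

By (13), $\Delta(W)$ is at most the total value of the weak pins. Restoring a site of $L\setminus W$ adds one site and at most $\theta+1$ edges. This increases $\Delta$ by at most $\theta$, the value of a strong pin at that site. With (12),
$$\Delta(L)\le\Omega\le\theta(\theta-1)|M|.\tag{14}$$

(v) *Counting edges.* Summing degrees in $K$, and counting the edges of $K$ that touch $L$, gives
$$2E(K)\ge(\theta+1)|L|+(\theta+2)|K\setminus L|,\qquad E(K)\ge\theta|L|-\Delta(L).$$
Adding $\theta$ times the first inequality to the second,
$$(2\theta+1)E(K)\ge\theta(\theta+2)|K|-\Delta(L).$$
By (11) and (14),
$$(2\theta+1)E(K\cup M)\ge\theta(\theta+2)|K|+[\theta(2\theta+1)-\theta(\theta-1)]\,|M|=\theta(\theta+2)|K\cup M| .$$
This contradicts (10) and proves Theorem 2(a). ∎

*Above the band—* Suppose that Theorem 2(b) fails, and put $x_1=x_+\log^2c$.

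(i) *Activity above $x_1$ ignites the network.* Fix a set of $xN$ neurons with $x_1\le x\le y_1$, where $y_1=y_1(\theta)$ is small. The number of outside neurons with at least $\theta$ neighbors in it is binomial. For large $c$ its mean is at least
$$N\min\{1,(cx)^\theta\}/C\ge20Nx\log(e/x).$$
By the Chernoff bound and a union bound, whp every such set has at least $6xN$ such neurons. Each fires with probability at least $1/2$, so whp the activity at least doubles in one step.

Next apply the same two bounds to the edges joining a set of $y_1N$ neurons to a set of $\varepsilon N/2$ neurons. For large $c$, whp every set of at least $y_1N$ neurons provides at least $c/C$ neighbors to all but $\varepsilon N/2$ neurons. For $T\le1$ these fire with probability at least $1-\varepsilon/4$, so the next activity exceeds $1-\varepsilon$ whp.

Thus an activity of at least $x_1$ whp leaves $I$ within $O(\log c)$ steps. After shortening $t_N$ by this amount, the activity stays in $[A'x_+,x_1]$ up to time $t_N$ with probability at least $1/3$.

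(ii) *Below $x_1$, nearly firing sites percolate.* Call a site *primed* if it is inactive and has exactly $\theta-1$ active neighbors. Fix a state whose layers $S_0,S_1$ have densities in $[A'x_+,x_1]$. Split the neurons outside $S_0\cup S_1$ into halves $V_0,V_1$.

The number of primed sites $(v,i)$ with $v\in V_i$ is binomial, with mean at least $(A')^{\theta-1}N/(Cc)$. For large $A'$ we can select $R=\lceil8(\theta+2)N/c\rceil$ of them for each $i$. The edges between the two selections have not yet been examined. Their mean number is at least $8(\theta+2)R$, so there are at least $4(\theta+2)R$ of them.

These statements fail with probability at most $3e^{-N/c}$. The number of states is at most $\exp(CNx_+\log^3c)\le e^{N/(2c)}$ for large $c$. So whp they hold for all states.

Repeatedly deleting selected sites of degree at most $\theta+1$ removes at most $2(\theta+1)R$ edges. It leaves a nonempty set of primed sites with minimum degree at least $\theta+2$. By Lemma 1 with $r=2$, this set has size proportional to $N$.

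In the limit given by Lemma 2, there is therefore $y_2>0$ with the following property. For every $k$, the mean number of primed paths with $k$ edges starting at the root is at least $y_2(\theta+1)^k$.

(iii) *A Gibbs state cannot have so many primed paths.* Activating a primed path multiplies the weight by exactly $e^{-\beta}$. Afterwards its first site has $\theta$ active neighbors, and each interior site has $\theta+1$. In any state, at most $\theta^k$ active paths of this kind start at the root. By the Gibbs property, the mean number of primed paths is at most $e^\beta\theta^k$. For large $k$ this is a contradiction, which proves Theorem 2(b). ∎

What do these results mean for the activity gap of [1]? Its mean field theory redraws the wiring at every step, and the scale $x_+$ is that of its unstable fixed point at low temperature. Below this scale it predicts decay. With fixed wiring, the decay can be avoided for an exponentially long time, without inhibition or learning, at every level down to the order of $x_-$. At low temperature a true gap remains below $x_-$, and another opens above $x_+$.

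The new states are metastable, so they do not contradict a first order transition of the equilibrium activity. Their stimuli depend on the wiring, and we have not shown how to find them efficiently. Our constants are not optimized and $T_0$ is not explicit, so we make no claim about the small networks simulated in [1]. Asymmetric wiring, inhibition and noninteger thresholds are not covered.

---

**References**

[1] A.-L. Barabási, *Dynamics of random networks: connectivity and first order phase transitions*, arXiv:cond-mat/9511052.

[2] S. Chatterjee and R. Durrett, Stochastic Process. Appl. **123**, 561 (2013).

[3] D. Nam, arXiv:1907.05005. Nam also proves that the threshold contact process dies out in polynomial time on random $(\theta+1)$-regular graphs, and observes that a mixture of degrees 3 and 4 can sustain it for $\theta=2$. These are the closest precedents for our template.

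[4] A. Lefèvre and D. S. Dean, arXiv:cond-mat/0011265; J. Berg and M. Sellitto, arXiv:cond-mat/0108247.

[5] Y. Dandi, D. Gamarnik and L. Zdeborová, arXiv:2305.03591; D. Minzer, A. Sah and M. Sawhney, Ann. Probab. **52**, 2281 (2024).

[6] M. Sellke, arXiv:2511.22621. Passing from an energy barrier to a lifetime by a bottleneck bound such as (1) is standard, and is also used there.

[7] P. Peretto, Biol. Cybern. **50**, 51 (1984).

[8] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik, *A second moment proof of the spread lemma*, arXiv:2209.11347.

[9] D. Aldous and R. Lyons, Electron. J. Probab. **12**, 1454 (2007). We use the mass transport principle, its preservation under local limits, and Theorem 6.1: an almost surely infinite connected unimodular graph has mean degree at least two.

[10] R. Holley, Commun. Math. Phys. **23**, 87 (1971).

[11] K. Marton, IEEE Trans. Inform. Theory **32**, 445 (1986). If $P$ is a law on $\{0,1\}^N$ with relative entropy $H$ with respect to a product law, the two can be coupled with mean Hamming distance at most $\sqrt{NH/2}$.

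[12] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed. (de Gruyter, 2011). We use three facts. Positive single-site kernels determine the specification (Theorem 1.33). Conditioning a Gibbs state on its tail field almost surely gives an extremal Gibbs state (Chapter 7). Extremal Gibbs states of a positive nearest-neighbor specification on a locally finite tree are Markov chains (Theorem 12.6).

[13] V. Anantharam and J. Salez, Ann. Appl. Probab. **26**, 305 (2016).
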